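# Maximum Likelihood Learning Against Nonconvex Fast-Mixing Parameter Sets via Tight Convex Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood learning of an undirected graphical model is tractable over a convex set of fast-mixing parameters onto which one can project. However, the natural fast-mixing regions are not convex, and their convex hulls contain intractable models. This paper removes both requirements for bounded-degree models with bounded parameters. The comparison class is the entire set of coupling-independent models, which includes Dobrushin's regime, antiferromagnetic two-spin systems up to the uniqueness threshold, and grid models with strong spatial mixing. We construct semidefinite upper bounds on the log-partition function that are convex in the parameters, valid everywhere, and exponentially convergent on this set. Minimizing the resulting surrogate takes deterministic time polynomial in the number of variables and $1/\epsilon$. For arbitrary data, it yields a graphical model and an exactly samplable distribution, each with log-likelihood at most $\epsilon$ below that of the best coupling-independent model. Under a standard hardness assumption, coupling independence cannot be replaced by a bound on the spectral gap.

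## 1 Introduction

Fitting an undirected graphical model by maximum likelihood is a convex problem, but not a tractable one. Even recovering parameters from exact mean statistics is impossible in polynomial time unless RP = NP [8, 25]. Efficient estimators exist when the data really come from a bounded-degree model [7, 16, 24]. Under misspecification, these do not target the model closest to the data in KL-divergence, and what they return may be hard to sample from.

One can instead ask to match the best model in a tractable class. Chow and Liu [14] do this for trees. Domke [17] proposed defining tractability by fast mixing of Markov chain Monte Carlo (MCMC). He proved that projected gradient descent with sampled gradients approximates the best parameter in any *convex* fast-mixing set that admits projection.

Convexity is a severe restriction. Every Ising model is the midpoint of two fast-mixing ones (Section 6). A user must therefore commit in advance to one convex piece of the fast-mixing region, and the best model may lie in another. This leaves open whether one can compete with the whole region at once.

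This paper shows that one can, when fast mixing is expressed by *coupling independence*. The main result is a hierarchy of convex functions $A_k$ that bound the log-partition function $A$ from above. For $N$ variables on a bounded-degree graph, $A_k$ is the value of a semidefinite program of size $Ne^{O(k)}$, and

$$0\le A_k(\theta)-A(\theta)\le Ne^{-\Omega(k)}$$

at every coupling-independent $\theta$. Replacing $A$ by $A_k$ in the likelihood gives a deterministic fully polynomial-time scheme that competes with all such models, with no assumption on the data. To our knowledge, this is also the first convex variational bound that is a fully polynomial-time approximation scheme (FPTAS) up to the uniqueness threshold.

Two hardness results mark the limits of the guarantee. The output cannot be required to lie in the comparison class, and the class cannot be enlarged to all models with an optimal-order spectral gap.

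## 2 Setup

The main symbols are collected here.

- $N$: number of variables, each with values in $\mathcal X=\{0,\dots,q-1\}$
- $G$: graph of permitted interactions
- $\Delta\ge2$, $\beta$, $C$: bounds on the degree, the parameters, and the coupling distance
- $\Theta$: known constraints on $\theta$, which need not imply fast mixing
- $\mathcal F$: the coupling-independent parameters
- $k$: level of the relaxation, with $M=2^k$
- $Q$: the tractable distribution returned by the algorithm

Unless stated otherwise, constants may depend on $q,\Delta,\beta,C$ and on nothing else.

Let $\mathcal C$ be a family of cliques of $G$, each with at most $\Delta+1$ vertices. Let $t(x)\in\{0,1\}^d$ list the indicators of their configurations, so that

$$p_\theta(x)=\exp(\theta\cdot t(x)-A(\theta)),\qquad \theta\cdot t(x)=\sum_{c\in\mathcal C}\theta_c(x_c).$$

For data $x^{(1)},\dots,x^{(D)}$ with mean statistic $\bar t$, the negative log-likelihood is $f(\theta)=A(\theta)-\theta\cdot\bar t$. The set $\Theta$ is any nonempty rational polytope in $[-\beta,\beta]^d$, given by inequalities. It may be the whole box, or it may tie or fix parameters.

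The *interaction graph* $G_\theta\subseteq G$ joins two vertices if they share a clique $c$ with $\theta_c\ne0$. Define $\mathcal F=\mathcal F(\Delta,\beta,C)$ as the set of $\theta\in[-\beta,\beta]^d$ for which $G_\theta$ has maximum degree at most $\Delta$ and the following holds.

> **Coupling independence** [11]. For every vertex set $\Lambda$ and all $x_\Lambda,x'_\Lambda$ differing at one vertex, $p_\theta(\cdot\mid x_\Lambda)$ and $p_\theta(\cdot\mid x'_\Lambda)$ have a coupling with expected Hamming distance at most $C$.

The relaxation searches for a distribution $Q(x)=\prod_i\pi_{i,x_i}(x)$, where $\pi_{is}$ depends only on $x_1,\dots,x_{i-1}$, together with a proof that $\log Q(x)\ge\theta\cdot t(x)-a$ for every $x$.

A *cluster* is a nonempty connected set of at most $k$ vertices of $G$. Let $z_i(x)$ be the column vector with one entry $\mathbf 1[x_{S\cap\{1,\dots,i-1\}}=\sigma]$ for each cluster $S\ni i$ and each assignment $\sigma$. Put $Z_i=I_2\otimes z_i$ and $\lambda_j=j/M$.

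The unknowns are $\theta$, a scalar $a$, a table $g_S\ge0$ for each cluster, and a matrix $P_{isj}\succeq0$ for each $i\le N$, $s\in\mathcal X$ and $1\le j\le M$. They must satisfy these identities in $x$:

$$Z_i^\top P_{isj}Z_i=\begin{pmatrix}1-\lambda_j+\lambda_j\pi_{is}&1\\1&w_{isj}\end{pmatrix},\tag{1}$$

$$\sum_s\pi_{is}=1,\tag{2}$$

$$a-\theta\cdot t(x)+\sum_{i,s}\mathbf 1[x_i=s]\sum_{j=1}^M\frac{1-w_{isj}(x)}{j}=\sum_Sg_S(x_S).\tag{3}$$

Here $w_{isj}$ abbreviates the bottom-right entry in (1), and $\pi_{is}$ abbreviates the top-left entry for $j=M$. All three constraints are thus linear in the unknowns. For compactness, $a$ and the entries of $P_{isj}$ and $g_S$ are bounded in absolute value by $\Gamma=2^k(N+d)$. Define $A_k(\theta)$ as the least feasible $a$ for the given $\theta$.

> **Algorithm 1.**
> 1. Minimize $a-\theta\cdot\bar t$ over feasible points with $\theta\in\Theta$, to accuracy $\epsilon/2$.
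> 2. From the solution, output $\hat\theta$, $\hat a$, and $Q(x)=\prod_i\pi_{i,x_i}(x)$.

## 3 Background

### 3.1 Coupling Independence and Fast Mixing

For pairwise models with bounded degree and parameters, coupling independence implies spectral independence, and hence mixing of Gibbs sampling in $O(N\log N)$ steps [13]. In the other direction, it follows from the standard arguments for fast mixing. It holds:

- under the Dobrushin–Shlosman condition, and more generally given a contractive coupling of a local chain under every conditioning [6, 10];
- for antiferromagnetic two-spin systems in the uniqueness regime [9];
- under strong spatial mixing on grids. If the sphere of radius $r$ can always be coupled with at most $1/2$ expected disagreements, then the best constant obeys $C\le|B_r|+C/2$, where $B_r$ is the ball.

For Ising models with bounded degree and parameters, the first case contains the sets in [17] defined by a bound on each coupling or on the induced 1-norm.

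Chen, Feng, Guo, Zhang and Zou [10] give an FPTAS for the partition function at a *given* coupling-independent parameter. Shao and Shi [27] prove that coupling independence implies zero-freeness. These results concern evaluating $f$ inside $\mathcal F$, and do not say how to search that set.

### 3.2 Convex Variational Bounds

Learning with a convex upper bound on $A$ goes back to tree-reweighting [30] and the surrogate likelihood [29]. Globerson and Jaakkola [21] derive such bounds from the chain rule for entropy. Risteski [26] and Jain, Koehler and Risteski [23] prove guarantees for convex hierarchies on dense, low-threshold-rank and mean-field models, and Bach [3] develops sum-of-squares bounds. None of these gives an FPTAS across the uniqueness regime on sparse graphs. Fawzi and Fawzi [18] analyze linear programs for local expectations under mixing assumptions, with constraints that depend nonlinearly on a fixed $\theta$.

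The treatment of the logarithm in (1) and (3), by quadrature and $2\times2$ matrix inequalities, follows Fawzi, Saunderson and Parrilo [19].

## 4 Main Results

The longer proofs are sketched here and given in full in the appendix.

### 4.1 A Convex Upper Bound

The first result needs no mixing assumption.

**Theorem 1.** *For all $k$ above a constant depending on $q,\Delta,\beta$:*

1. *At every feasible point, $Q$ is a probability distribution and $\log Q(x)\ge\theta\cdot t(x)-a$ for all $x$.*
2. *$A_k$ is finite and convex on $[-\beta,\beta]^d$, and $A_k\ge A$.*
3. *The program has size $Ne^{O(k)}$ if $G$ has maximum degree $\Delta$, and $N^{O(k)}$ in general. Algorithm 1 runs in deterministic time polynomial in this size, the input length and $\log(1/\epsilon)$.*

*Proof sketch.* Constraint (1) forces $w_{isj}\ge1/(1-\lambda_j+\lambda_j\pi_{is})$. The inner sum in (3) is then at most a lower Riemann sum for $\log\pi_{is}$. ∎

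### 4.2 Tightness

The central result is that one convex function is accurate on all of $\mathcal F$ simultaneously.

**Theorem 2.** *There are constants $\nu>0$ and $k_0$ such that, for all $k\ge k_0$ and $\theta\in\mathcal F$,*

$$A(\theta)\le A_k(\theta)\le A(\theta)+Ne^{-\nu k}.$$

*Proof sketch.* First, each conditional probability of $p_\theta$ is a sum of decision trees that explore connected sets, with outputs exponentially small in the number of queries. Such sums form a Banach algebra, so the square roots and reciprocals needed in (1) have the same form. Truncating the trees gives a candidate solution.

Second, the truncation errors must be absorbed. It is not enough that they are small at every $x$, since the program needs a certificate of smallness that uses only clusters. We show by analytic continuation that truncating an *exact* identity always leaves an error with such a certificate. ∎

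### 4.3 Learning

**Theorem 3.** *Let $0<\epsilon\le N$ and $k=\max(k_0,\lceil\nu^{-1}\log(2N/\epsilon)\rceil)$. For every dataset, Algorithm 1 satisfies*

$$\max\Big\{f(\hat\theta),\ -\frac1D\sum_{l=1}^D\log Q(x^{(l)})\Big\}\ \le\ \hat a-\hat\theta\cdot\bar t\ \le\ \inf_{\theta\in\Theta\cap\mathcal F}f(\theta)+\epsilon.$$

*If $G$ has maximum degree $\Delta$, then running the algorithm, evaluating $Q$, and sampling from $Q$ take time polynomial in $N$, $1/\epsilon$ and the input length.*

*Proof.* The first inequality and the running time follow from Theorem 1. For $\theta\in\Theta\cap\mathcal F$, Theorem 2 gives

$$\hat a-\hat\theta\cdot\bar t\le A_k(\theta)-\theta\cdot\bar t+\epsilon/2\le f(\theta)+\epsilon.$$

The conditionals of $Q$ are explicit, so it can be evaluated and sampled one variable at a time. ∎

The graph need not be known. Take $G$ complete and let $\mathcal C$ contain all sets of at most $\Delta+1$ vertices. The algorithm then competes with coupling-independent models on *all* graphs of degree $\Delta$, in time $N^{O(1+\log(N/\epsilon))}$. This is polynomial for any fixed accuracy per variable.

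**Corollary 4.** *Suppose the data are drawn independently from an arbitrary distribution $\mathcal D$, and $D\ge2\beta^2d^2\epsilon^{-2}\log(2d/\delta)$. With probability at least $1-\delta$,*

$$\max\{\mathrm{KL}(\mathcal D\|p_{\hat\theta}),\ \mathrm{KL}(\mathcal D\|Q)\}\le\inf_{\theta\in\Theta\cap\mathcal F}\mathrm{KL}(\mathcal D\|p_\theta)+2\epsilon.$$

*Proof.* By Theorem 1, both cross-entropies are at most $\hat a-\hat\theta\cdot\mathbb E_{\mathcal D}t$. By Hoeffding's inequality, $\|\bar t-\mathbb E_{\mathcal D}t\|_1\le\epsilon/(2\beta)$ with the stated probability. Replacing $\bar t$ by $\mathbb E_{\mathcal D}t$ then changes each side of the second inequality in Theorem 3 by at most $\epsilon/2$. Subtract the entropy of $\mathcal D$. ∎

### 4.4 Limits

The parameter $\hat\theta$ need not lie in $\mathcal F$, which is why the algorithm also returns $Q$. For general $\Theta$ this is unavoidable, even with a relaxed constant.

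**Theorem 5.** *Let $q=2$ and fix $C'\ge2$. Given a polytope $\Theta$ promised to meet $\mathcal F(3,30,2)$, it is NP-hard to find a point of $\Theta\cap\mathcal F(3,30,C')$.*

The second limit concerns the notion of fast mixing. Let $\mathcal G$ be the set of parameters for which every conditioning with $n\ge1$ free variables has a Gibbs sampler with spectral gap at least $1/(2n)$. This is within a factor of two of a product distribution.

We use the *noisy 3XOR hypothesis* (see [1, 20]). Draw $\kappa N$ independent uniform triples $c_l$ of vertices. In the null case, attach independent uniform labels $b_l\in\{\pm1\}$. In the planted case, draw $y\in\{\pm1\}^N$ uniformly and set $b_l=e_l\prod_{i\in c_l}y_i$, where the independent signs $e_l$ equal $-1$ with probability $1/10$. The hypothesis is that for no constant $\kappa$ can a randomized polynomial-time test distinguish the cases with advantage $1/2$ for all large $N$.

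**Theorem 6.** *Assume the noisy 3XOR hypothesis, and let $q=2$, $\beta=1$. For some constant $\Delta$, no randomized polynomial-time algorithm on graphs of maximum degree $\Delta$ returns, with probability $3/4$, a point $\hat\theta\in\Theta$ with*

$$f(\hat\theta)\le\inf_{\theta\in\Theta\cap\mathcal G}f(\theta)+N.$$

*Proof sketch.* Fix the interactions on a random half of the triples to their labels, and leave the rest free. The fixed half creates a hidden mode at $y$. Setting the free half to minus their labels cancels this mode and gives a model in $\mathcal G$. Any competitive parameter must also cancel it, and so must predict the withheld labels. ∎

## 5 Discussion

Algorithm 1 never tests whether a parameter mixes quickly. It needs the bound to be valid at its output and tight only at the competitor. The constant $C$ does not appear in the program and affects only the level $k$ required. At every level, the computed objective is a valid upper bound on the training loss of both outputs.

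If the maximum likelihood solution in $\Theta$ itself lies in $\mathcal F$, Theorem 3 solves the original problem to accuracy $\epsilon$ from $\bar t$ alone. So despite the general hardness results [8, 25], a condition at the solution suffices, however intractable the rest of $\Theta$ may be.

## 6 Example

Consider an Ising model with spins $\pm1$, maximum degree $\Delta$, and all couplings and fields at most $J$ in absolute value. Add $h$ or $-h$ to every field, where $h=(\Delta+1)J+\frac12\log(2\Delta)$. The disfavored spin then has conditional probability at most $1/(2\Delta)$, whatever its neighbors are. The Dobrushin influences sum to at most $1/2$, so both shifted models lie in $\mathcal F(\Delta,J+h,2)$.

Their midpoint is the original model. The convex hull of $\mathcal F$ therefore contains antiferromagnets whose partition functions cannot be approximated unless RP = NP [28]. No convex set on which MCMC is always fast can cover $\mathcal F$, under the same assumption.

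Theorem 2 is consistent with this because $A_k$ may be loose at the midpoint while tight at both ends. For each fixed antiferromagnetic Ising interaction in the uniqueness regime, level $k=O(\log(N/\epsilon))$ gives additive error $\epsilon$.

## 7 Conclusions

The result is a statement about complexity, and we do not propose the program as a practical method. The constant $\nu$ from the proof is extremely small, so the exponent of the running time is very large. When a suitable convex set is known, the sampling algorithm of [17] is far cheaper.

That algorithm also covers cases not treated here, including dense graphs and the full set defined by a spectral-norm bound on the absolute couplings. Hard constraints and hidden variables are outside the present analysis as well.

Two questions remain. The first is whether accuracy $\epsilon$ can be reached in polynomial time when the graph is unknown. The second is whether $Q$ can be chosen to support conditioning on arbitrary evidence, as the models in $\mathcal F$ do.

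# Appendix

## A Background

Besides standard concentration inequalities, four known results are used.

**Ellipsoid method** [22]. Suppose a compact convex set has a polynomial-time separation oracle, contains a given ball of radius $r$, and lies in a given ball of radius $r'$. Then a point of the set that minimizes a rational linear function to accuracy $\epsilon$ can be found in time polynomial in the input length, $\log(r'/r)$ and $\log(1/\epsilon)$.

**Two-constants theorem.** Let a closed disc lie inside an open ellipse in $\mathbb C$, and let $\rho_0$ be a point of the ellipse outside the disc. There is $\omega>0$, the harmonic measure of the circle seen from $\rho_0$, with the following property. If a polynomial has modulus at most $K$ on the ellipse and at most $K\varepsilon$ on the disc, its modulus at $\rho_0$ is at most $K\varepsilon^\omega$.

**Discrepancy bound** [5, Lemma 3.3]. Let $\mathbf H$ be symmetric with zero diagonal and row $\ell_1$-norms at most $r$. Suppose $|\mathbf 1_U^\top\mathbf H\mathbf 1_W|\le\varepsilon r\sqrt{|U||W|}$ for all disjoint $U,W$, where $\varepsilon\le1/2$. Then $\|\mathbf H\|_2=O(\varepsilon r\log(1/\varepsilon))$, with an absolute constant.

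**Hessian criterion** [2, Theorem 2]. There is an absolute $a_0>0$ such that the following holds. If $H$ is multilinear and $\|\nabla^2H(x)\|_2\le a_0$ on $\{\pm1\}^n$, then the Gibbs sampler for the distribution proportional to $e^H$ has spectral gap at least $1/(2n)$.

## B The Convex Upper Bound

*Proof of Theorem 1.* A positive semidefinite matrix with off-diagonal entry 1 has positive diagonal entries with product at least 1. So (1) gives $\pi_{is}>0$ and $w_{isj}\ge1/(1-\lambda_j+\lambda_j\pi_{is})$. Since $\pi_{is}$ depends only on earlier variables, (2) makes $Q$ a distribution.

For $\pi>0$,

$$\log\pi=\int_0^1\frac{\pi-1}{1-\lambda+\lambda\pi}\,d\lambda\ \ge\ \sum_{j=1}^M\frac1j\Big(1-\frac1{1-\lambda_j+\lambda_j\pi}\Big),\tag{4}$$

because the integrand is nonincreasing and the sum is its right Riemann sum. Now (3) gives part 1. Exponentiating and summing over $x$ gives $A(\theta)\le a$. The feasible set is jointly convex, so $A_k$ is convex.

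Next we exhibit a strictly feasible point for each $\theta\in[-\beta,\beta]^d$. Let $n_i$ count the clusters containing $i$, so that $z_i^\top z_i=n_i$, and let $n$ count all clusters. Take

$$P_{isj}=\frac1{n_i}\begin{pmatrix}1-\lambda_j+\lambda_j/q&1\\1&2q\end{pmatrix}\otimes I,\qquad g_S=\frac1n+\mathbf 1[S\in\mathcal C](\beta-\theta_S),$$

and $a=1+\beta|\mathcal C|+N(2q-1)\sum_j1/j$. Constraints (1)–(3) hold, with $P_{isj}\succeq I/((2q+1)n_i)$ and $g_S\ge1/n$. Since $\sum_j1/j\le k+1$, all entries are at most $\Gamma/2$ for large $k$. This proves finiteness.

For the running time, choose $\theta$ in the relative interior of $\Theta$ by linear programming. Within the affine space defined by (1)–(3) and the affine hull of $\Theta$, the point above is the center of a feasible ball whose radius has polynomial encoding length. The ellipsoid method applies.

It remains to bound the size. Call $\prod_{u\in U}\mathbf 1[x_u=\sigma_u]$, with every $\sigma_u\neq0$, a *monomial* of degree $|U|$. Monomials form a basis for functions of $x$. An indicator on at most $2k$ variables expands into at most $q^{2k}$ of them, so (1)–(3) can be imposed by comparing coefficients. Encoding clusters by depth-first walks gives $n_i=e^{O(k)}$ for bounded degree, and $n_i\le N^k$ always. ∎

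## C Preliminary Results

Fix $\theta\in\mathcal F$ through Appendix F. Distances, balls $B_r(v)$ and spheres $S_r(v)$ refer to $G_\theta$. Changing one coordinate changes $\theta\cdot t(x)$ by at most $b=2^{\Delta+1}\beta$. Write $x^{U\to\xi}$ for $x$ with its coordinates in $U$ replaced by $\xi$, and set

$$F_\Lambda(x)=\log\sum_{y:\,y_\Lambda=x_\Lambda}e^{\theta\cdot t(y)}.$$

Vertices outside $\Lambda$ are *free*. For $v\in\Lambda$ and $s,s'\in\mathcal X$, the associated *log-odds function at $v$* is

$$\psi(x)=F_\Lambda(x^{v\to s})-F_\Lambda(x^{v\to s'}).$$

It satisfies $|\psi|\le b$.

We use the Markov property as follows. If $S_r(v)\subseteq\Lambda$ with $r\ge1$, then $F_\Lambda$ is a function of $x_{B_r(v)}$ plus a function of the coordinates at distance at least $r$. In that case $\psi$ depends only on $x_{B_r(v)}$, and the conditional law beyond the sphere does not depend on $x_v$.

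Let $W_U(\mu,\mu')$ be the least expected number of disagreements in $U$ over all couplings. It satisfies the triangle inequality. Put $R=\lceil24C\rceil$. The next lemma is essentially [10, Theorem 12].

**Lemma 7.** *Let $\mu,\mu'$ be the laws conditioned on $x_\Lambda,x'_\Lambda$, which differ only at $v$. Then $W_{S_r(v)}(\mu,\mu')\le1/24$ for some $1\le r\le R$. Moreover, $W_U(\mu,\mu')\le C\,24^{-n}$ whenever $\mathrm{dist}(v,U)>nR$ for an integer $n\ge0$.*

*Proof.* The first claim holds because the $R$ spheres are disjoint. The second is clear for $n=0$.

For $n\ge1$, couple the values $\tau,\tau'$ on $S_r(v)\setminus\Lambda$ optimally. Given these values, the laws on $U$ no longer depend on $x_v$. Change $\tau$ into $\tau'$ one vertex at a time. Each changed vertex is at distance more than $(n-1)R$ from $U$, so by induction each change costs at most $C\,24^{-(n-1)}$. The expected number of changes is at most $1/24$. ∎

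The next proof uses a random ordering of a sphere, an idea from [12].

**Lemma 8.** *For every $\varepsilon>0$ there is $L$, depending only on $\varepsilon$ and the constants, such that every log-odds function at $v$ satisfies $|\psi(x)-\psi(y)|\le\varepsilon$ whenever $x=y$ on $B_L(v)$.*

*Proof.* Suppose first that $S_{L+1}(v)\subseteq\Lambda$. For $u\in S_{L+1}(v)$, let

$$\chi_u(X)=\exp\big(\theta\cdot t(X^{u\to y_u})-\theta\cdot t(X)\big).$$

This lies in $[e^{-b},e^b]$ and depends only on $X_{B_1(u)}$. For any $x$, let $\mu,\mu'$ be the laws conditioned on $x_\Lambda^{v\to s}$ and $x_\Lambda^{v\to s'}$. Then

$$\psi(x^{u\to y_u})-\psi(x)=\log\mathbb E_\mu\chi_u-\log\mathbb E_{\mu'}\chi_u.$$

Under any coupling, the absolute value of this is at most $e^{2b}$ times the probability of a disagreement in $B_1(u)$. With $U$ the set of vertices at distance at least $L$ from $v$,

$$\sum_{u\in S_{L+1}(v)}|\psi(x^{u\to y_u})-\psi(x)|\le e^{2b}(\Delta+1)W_U(\mu,\mu')\le\varepsilon_L,$$

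where $\varepsilon_L$ decays exponentially in $L$ by Lemma 7.

Now move from $x$ to $y$ by changing the differing coordinates of the sphere in uniformly random order. When $j$ remain, the next change in $\psi$ has expected absolute value at most $\varepsilon_L/j$. Hence

$$|\psi(x)-\psi(y)|\le\varepsilon_L\big(1+(L+1)\log\Delta\big),$$

which is at most $\varepsilon$ for large $L$.

For general $\Lambda$, let $\psi'$ be the corresponding function for $\Lambda\cup S_{L+1}(v)$. Both $e^{\psi(x)}$ and $e^{\psi(y)}$ are weighted averages of $e^{\psi'}$ over configurations that agree with $x$ on $B_L(v)$. By the first case, these values of $\psi'$ lie in an interval of length $\varepsilon$. ∎

## D Expansion in Local Decision Trees

Set $m=\Delta^R$ and $\delta_0=1/(300m^2)$. Take $L$ from Lemma 8 with $\varepsilon=\delta_0/4$, and put $\gamma=\Delta^{-(L+R+1)}\log2$. Then $e^{\gamma|B_{L+R}(v)|}\le2$ and $e^{\gamma R}\le2$.

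A *local tree rooted at $v$* is a real-valued decision tree that never repeats a query. Its first query, if any, is $x_v$, and each later query is at a neighbor of an earlier one. If $T$ makes $\ell_T(x)$ queries on input $x$, define

$$\mathrm{cost}(T)=\max_xe^{\gamma\ell_T(x)}|T(x)|,\qquad\|g\|_v=\min\Big\{\sum_l\mathrm{cost}(T_l):g=\sum_lT_l\Big\},$$

where the $T_l$ are local trees rooted at $v$. The minimum is attained, since there are finitely many tree shapes and trees of the same shape can be merged. This is a norm on functions of the variables in the component of $v$, and $\|g\|_\infty\le\|g\|_v$.

**Lemma 9.**

- (a) *$\|1\|_v=1$ and $\|gh\|_v\le\|g\|_v\|h\|_v$.*
- (b) *Substituting constants for variables does not increase the norm.*
- (c) *$\|g\|_v\le e^{\gamma\,\mathrm{dist}(u,v)}\|g\|_u$.*
- (d) *If $U\ni v$ is connected and $g(x)=g_\xi(x)$ whenever $x_U=\xi$, then $\|g\|_v\le e^{\gamma|U|}\max_\xi\|g_\xi\|_v$.*

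*Proof.* Repeated queries are skipped throughout. For (a), run two trees in succession and multiply their outputs. For (b), make each query as before, but follow the branch of the substituted value. For (c), first query a shortest path from $v$ to $u$, excluding $u$.

For (d), a function of norm at most $K$ is the mean of a random tree of cost at most $K$. Draw such a tree independently for each $\xi$. Query $U$, run the tree for the observed $\xi$, and take the expectation. ∎

By (a), convergent power series can be estimated in this norm just as for scalars. The next lemma uses a recursion on spheres, as in [10]. It can be viewed as an analogue of the zero-freeness theorem of [27], with complex numbers replaced by this algebra.

**Lemma 10.** *Let $\psi$ be a log-odds function at $v$. Let $\bar\psi$ be $\psi$ with all variables outside $B_L(v)$ set to $0$. Then $\|\psi-\bar\psi\|_v\le\delta_0$.*

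*Proof.* We use induction on the number of free vertices. Let $U=B_{L+R}(v)$. Fix $\xi\in\mathcal X^U$, let $y$ be $\xi$ extended by zeros, and put

$$g_\xi(x)=\psi(x^{U\to\xi})-\psi(y).$$

It suffices to prove $\|g_\xi\|_v\le\delta_0/4$. Indeed, when $x_U=\xi$, the function $\psi-\bar\psi$ equals $g_\xi$ plus the constant $\psi(y)-\bar\psi(y)$. This constant has absolute value at most $\delta_0/4$ by Lemma 8, so Lemma 9(d) gives the claim.

Apply Lemma 7 to the conditionings $y_\Lambda^{v\to s}$ and $y_\Lambda^{v\to s'}$ to obtain a radius $r\le R$. Let $S=S_r(v)\setminus\Lambda$, so that $|S|\le m$, and let $\mu,\mu'$ be the two marginal laws on $S$. If $S$ is empty, then $g_\xi=0$ by the Markov property. This includes the base case.

Otherwise, put $\Lambda'=\Lambda\cup S$ and abbreviate $x^{U\to\xi}$ to $x$. For $\tau\in\mathcal X^S$, define

$$\Psi_\tau(x)=F_{\Lambda'}(x^{S\to\tau})-F_{\Lambda'}(y^{S\to\tau}),\qquad h_\tau=\Psi_\tau-\Psi_0,$$

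where $0$ is the all-zero assignment. Since $x=y$ on $B_r(v)$, the Markov property shows that $\Psi_\tau$ is unchanged when the value at $v$ is replaced in both terms. Hence

$$\exp\big(F_\Lambda(x^{v\to s})-F_\Lambda(y^{v\to s})\big)=\sum_\tau\mu(\tau)e^{\Psi_\tau(x)},$$

and likewise for $s'$ and $\mu'$. Taking logarithms and subtracting gives

$$g_\xi=\log\sum_\tau\mu(\tau)e^{h_\tau}-\log\sum_\tau\mu'(\tau)e^{h_\tau}.\tag{5}$$

Suppose $\tau,\tau'$ differ only at $u$. Then

$$h_\tau-h_{\tau'}=\psi'(x^{S\to\tau})-\psi'(y^{S\to\tau})$$

for a log-odds function $\psi'$ at $u$ with conditioned set $\Lambda'$. Since $B_L(u)\subseteq U$, we may replace $\psi'$ here by $\psi'-\bar\psi'$. The induction hypothesis and Lemma 9(b,c) give

$$\|h_\tau-h_{\tau'}\|_v\le e^{\gamma R}\delta_0+\delta_0\le3\delta_0.$$

In particular, $\|h_\tau\|_v\le\varepsilon:=3m\delta_0\le1/100$ for every $\tau$.

By the series for $\exp$ and $\log$, each logarithm in (5) is within $2\varepsilon^2$ in norm of its linear term. The difference of the linear terms is $\mathbb E[h_\tau-h_{\tau'}]$ under an optimal coupling of $\mu$ and $\mu'$. Therefore

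$$\|g_\xi\|_v\le\frac{3\delta_0}{24}+36m^2\delta_0^2\le\frac{\delta_0}4.\qquad∎$$

Write $p_{is}(x)=p_\theta(X_i=s\mid x_1,\dots,x_{i-1})$ and $p_{\min}=e^{-b}/q$.

**Corollary 11.** *For $0\le\lambda\le1$ and $0\le\eta\le p_{\min}/4$,*

$$\big\|(1-\lambda+\lambda p_{is}-\eta)^{\pm1/2}\big\|_i\le4p_{\min}^{-1/2}.$$

*Proof.* We have $1/p_{is}=\sum_{s'}e^{\psi_{s'}}$, where $\psi_{s'}$ is the log-odds of $s'$ against $s$ at $i$, with $\Lambda=\{1,\dots,i\}$. Fix a pattern on $B_L(i)$. This makes each $\bar\psi_{s'}$ a constant.

By Lemma 10, on this pattern $1/p_{is}$ equals a constant in $[1,1/p_{\min}]$ times $1+u$, where $\|u\|_i\le e^{\delta_0}-1$. Inverting, $p_{is}$ equals a constant in $[p_{\min},1]$ times $1+u'$, where $\|u'\|_i\le1/4$. So $1-\lambda+\lambda p_{is}-\eta$ equals a constant in $[p_{\min},1]$ times $1+u''$, where $\|u''\|_i\le1/2$.

The binomial series gives $\|(1+u'')^{\pm1/2}\|_i\le2$. Lemma 9(d) costs another factor of 2. ∎

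## E Certificates for Truncated Identities

Call a local tree *shallow* if it never makes more than $k$ queries. Call it *deep* if it outputs $0$ whenever it makes at most $k/2$ queries.

Fix a set $I$ of permitted roots. On the span $V$ of shallow trees rooted in $I$, define the norm

$$\|h\|_{\mathrm{loc}}=\min\Big\{\sum_l\|T_l\|_\infty:\ h=\sum_lT_l,\ \ T_l\text{ shallow and rooted in }I\Big\}.$$

This measures smallness that the program can certify.

**Lemma 12.** *If $\|h\|_{\mathrm{loc}}\le\zeta$, then $\zeta+h=\sum_Sg_S(x_S)$ with $0\le g_S\le2\zeta$, where the sum is over clusters meeting $I$. If $E$ is a symmetric $2\times2$ matrix of functions whose entries have $\|\cdot\|_{\mathrm{loc}}\le\eta/3$, then similarly $\eta I_2+E=\sum_SG_S(x_S)$ with $0\preceq G_S\preceq2\eta I_2$.*

*Proof.* Write

$$\zeta+h=\Big(\zeta-\sum_l\|T_l\|_\infty\Big)+\sum_l\big(\|T_l\|_\infty+T_l\big).$$

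This is a nonnegative combination of leaf indicators. Group the leaves by their queried sets, assigning constants to a singleton in $I$. Each group is at most the total, which is at most $2\zeta$.

For matrices, write $E=\sum_lT_lJ_l$ with each $J_l$ a constant symmetric matrix of norm 1 and $\sum_l\|T_l\|_\infty\le\eta$. Argue in the same way with $\|T_l\|_\infty I_2+T_lJ_l\succeq0$. ∎

The following is the key lemma. Its use of analytic continuation is in the spirit of Barvinok's method [4].

**Lemma 13.** *There is $\nu_1=\nu_1(q,\gamma)>0$ with the following property. Suppose $h$ is a sum of shallow trees rooted in $I$ with total cost at most $K$, and is also a sum of deep trees with total cost at most $K$. Then $\|h\|_{\mathrm{loc}}\le Ke^{-\nu_1k}$.*

*Proof.* By duality, there is a real linear functional $\Phi$ on $V$ with $\Phi(h)=\|h\|_{\mathrm{loc}}$ and $|\Phi(T)|\le\|T\|_\infty$ for every shallow tree rooted in $I$. Extend $\Phi$ complex-linearly. The bound persists for trees with complex outputs, as one sees by rotating the phase and taking real parts.

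For $\rho\in\mathbb C$, let $\mathsf N_\rho$ be the linear operator that multiplies each monomial of degree $n$ by $\rho^n$. Every monomial of $h$ is supported in the queried set of some leaf of a shallow tree. It is therefore itself computed by a shallow tree rooted in $I$, with outputs in $\{0,1\}$. So

$$\varphi(\rho)=\Phi(\mathsf N_\rho h)$$

is a well-defined polynomial. Moreover $|\varphi(\rho)|\le|\mathsf N_\rho h|_1$, where $|\cdot|_1$ is the sum of the absolute values of the monomial coefficients.

If a tree $T$ first queries $x_u$ and has subtrees $T_s$, then

$$\mathsf N_\rho T=\mathsf N_\rho T_0+\rho\sum_{s\ne0}\mathbf 1[x_u=s](\mathsf N_\rho T_s-\mathsf N_\rho T_0).\tag{6}$$

Equivalently,

$$\mathsf N_\rho T=(1-\rho)\mathsf N_\rho T_0+\rho\sum_s\mathbf 1[x_u=s]\,\mathsf N_\rho T_s.\tag{7}$$

*Near zero, we use the deep representation.* Induction on (6) gives

$$|\mathsf N_\rho T|_1\le\max_x(1+2q|\rho|)^{\ell_T(x)}|T(x)|.$$

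For $|\rho|\le\gamma/(4q)$, the base is at most $e^{\gamma/2}$. A deep tree then has $|\mathsf N_\rho T|_1\le e^{-\gamma k/4}\mathrm{cost}(T)$. Hence $|\varphi|\le Ke^{-\gamma k/4}$ on this disc.

*On an ellipse, we use the shallow representation.* Suppose $\kappa:=|\rho|+|1-\rho|\le e^\gamma$. Modify each node of a shallow tree $T$ independently:

- With probability $|\rho|/\kappa$, follow the true answer and multiply the output by $\kappa\rho/|\rho|$.
- Otherwise, make the query but follow branch $0$, and multiply the output by $\kappa(1-\rho)/|1-\rho|$.

By (7), the resulting random tree has mean $\mathsf N_\rho T$. It is shallow with the same root, and its outputs have modulus at most $\mathrm{cost}(T)$. Hence $|\varphi|\le K$ on this ellipse.

The open ellipse contains both the disc and the point $1$. The two-constants theorem gives $\varphi(1)\le Ke^{-\omega\gamma k/4}$, where $\omega>0$ depends only on $q$ and $\gamma$. ∎

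## F Tightness

*Proof of Theorem 2.* We construct a feasible point with $a\le A(\theta)+Ne^{-\nu k}$. Let $0<\eta\le p_{\min}/4$ be a slack to be chosen below. All implied constants are independent of $\eta$ and $k$.

**Exact functions.** Fix $i$ and $s$, and drop them from the notation. Put $p=p_{is}$, $\alpha_\lambda=1-\lambda+\lambda p$, and

$$\phi_j=\begin{pmatrix}(\alpha_{\lambda_j}-\eta)^{1/2}\\(\alpha_{\lambda_j}-\eta)^{-1/2}\end{pmatrix},\qquad w_j=\frac1{\alpha_{\lambda_j}-\eta}+\eta,\qquad r=\log p-\sum_j\frac{1-w_j}j.$$

Then

$$\begin{pmatrix}\alpha_{\lambda_j}&1\\1&w_j\end{pmatrix}=\phi_j\phi_j^\top+\eta I_2.\tag{8}$$

By Corollary 11 and Lemma 9(a), the functions $p$, $1/\alpha_\lambda$, $w_j$ and the entries of $\phi_j$ have norm $O(1)$. The integral in (4) gives

$$r=\sum_j\int_{\lambda_{j-1}}^{\lambda_j}\frac{(\lambda_j-\lambda)(p-1)^2}{\alpha_\lambda\alpha_{\lambda_j}}\,d\lambda+\sum_j\frac\eta j\Big(1+\frac1{\alpha_{\lambda_j}(\alpha_{\lambda_j}-\eta)}\Big).$$

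So $\|r\|_i=O(2^{-k}+k\eta)$.

**Truncation.** Represent $p$, $w_j$, $r$ and the entries of $\phi_j$ by local trees rooted at $i$ that attain these bounds. For $p_{i0}$, use the representation obtained from $1-\sum_{s\ne0}p_{is}$. By the construction in Lemma 9(b), we may assume that all these trees ignore the answers at vertices $u\ge i$.

Let a tilde denote the result of stopping every tree, with output $0$, before it exceeds $k/2$ queries. Truncated functions still depend only on $x_1,\dots,x_{i-1}$. We use three facts:

- For each represented function $g$, the remainder $g-\tilde g$ is a sum of deep trees with no greater total cost.
- The product of a deep tree with any tree of the same root is deep.
- The product of two truncated trees of the same root is shallow.

In the program, take $\pi_{is}=\tilde p_{is}$ and use $\tilde w_{isj}$ for $w_{isj}$. Constraint (2) holds by construction.

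**Constraint (1).** Define

$$E=\begin{pmatrix}1-\lambda_j+\lambda_j\tilde p&1\\1&\tilde w_j\end{pmatrix}-\tilde\phi_j\tilde\phi_j^\top-\eta I_2.$$

Each entry is a sum of shallow trees with total cost $O(1)$. Subtracting (8) shows that also

$$E=\begin{pmatrix}\lambda_j(\tilde p-p)&0\\0&\tilde w_j-w_j\end{pmatrix}+(\phi_j-\tilde\phi_j)\phi_j^\top+\tilde\phi_j(\phi_j-\tilde\phi_j)^\top.$$

So each entry is a sum of deep trees with total cost $O(1)$ as well. Lemma 13 with $I=\{i\}$ bounds the entries by $K_1e^{-\nu_1k}$ in $\|\cdot\|_{\mathrm{loc}}$, for a constant $K_1$.

Choose $\eta=3K_1e^{-\nu_1k}$, which is at most $p_{\min}/4$ for large $k$. By Lemma 12, the matrix required in (1) equals

$$\tilde\phi_j\tilde\phi_j^\top+\sum_{S\ni i}G_S(x_S),\qquad 0\preceq G_S\preceq2\eta I_2.$$

Set $x_u=0$ for all $u\ge i$, which leaves that matrix unchanged. The entries of $\tilde\phi_j$ are linear combinations of the entries of $z_i$. Their coefficients are $O(1)$, since each tree contributes at most one leaf to each entry. Each $G_S$ is now a sum of squared entries of $z_i$ times constant positive semidefinite matrices. Thus (1) holds with some $P_{isj}\succeq0$ whose entries are $O(1)$.

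**Constraint (3).** Consider

$$h=A(\theta)-\theta\cdot t+\sum_{i,s}\mathbf 1[x_i=s]\Big(\tilde r_{is}+\sum_j\frac{1-\tilde w_{isj}}j\Big).$$

We have $|A(\theta)|=O(N)$, only $O(N)$ clique potentials are nonzero, and $\sum_j1/j\le k+1$. So for $k\ge\Delta+1$, the function $h$ is a sum of shallow trees with total cost $O(Nk)$.

Without the tildes, the expression is $A(\theta)-\theta\cdot t+\sum_i\log p_{i,x_i}$, which is zero by the chain rule. So $h$ is also a sum of deep trees with total cost $O(Nk)$. Lemma 13, with all roots permitted, gives $\|h\|_{\mathrm{loc}}=O(Nke^{-\nu_1k})$.

Deleting the terms $\tilde r_{is}$ changes this norm by $O(N2^{-k}+Nk\eta)$. Put $\nu=\frac12\min(\nu_1,\log2)$. For large $k$, what remains has norm at most $\zeta=Ne^{-\nu k}$. Lemma 12 now gives (3) with $a=A(\theta)+\zeta$ and $g_S\le2\zeta$.

Finally, $a$ and all entries of $P_{isj}$ and $g_S$ are $O(N)$, and so lie within the bound $\Gamma$ for large $k$. ∎

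## G Hardness

*Proof of Theorem 5.* Consider the Ising model with coupling 1 on a complete binary tree. At zero field, flipping the conditioned root changes each marginal at depth $r$ by $\tanh(1)^r$ in total variation. Since $2\tanh1>1$, these changes sum to more than $C'$ at some constant depth. By continuity, the same holds for all uniform fields $|h|\le h_0$, for some $h_0>0$. Such a tree is not coupling independent with constant $C'$.

Given a 3SAT formula, introduce a parameter $u\in[-1,1]$ for each variable. For each variable and each $c$ in a rational $(h_0/20)$-net of $[-1/2,1/2]$, include a separate tree with uniform field $20(u-c)$. For each clause, require its three signed parameters to sum to at least $-1$. This defines $\Theta$.

A satisfying assignment $u\in\{\pm1\}^n$ gives fields of absolute value at least 10. As in Section 6, this is a point of $\mathcal F(3,30,2)$. Conversely, a point of $\Theta\cap\mathcal F(3,30,C')$ has $|u|>1/2$ for every variable. Its signs satisfy the formula, since three false literals would sum to less than $-3/2$. ∎

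*Proof of Theorem 6.* The reduction turns a learner into a distinguisher by withholding labels, in the spirit of [15]. Fix a small absolute constant $\varepsilon$, and then a sufficiently large integer $\kappa$. Put $m=\kappa N$, $J=100/\kappa$, and $x^c=\prod_{i\in c}x_i$ for $x\in\{\pm1\}^N$.

**The instance.** With probability $1-o(1)$, the triples are distinct. Delete every triple that contains a vertex lying in more than $6\kappa$ triples, and let $I$ index the rest. By a Chernoff bound, each triple is deleted with probability at most $3e^{-\kappa}$. So $|I|\ge m/2$ with probability at least $0.99$. The resulting graph has degree at most $\Delta=12\kappa$.

Split $I$ into $I_+$ and $I_-$ using independent uniform signs $\sigma_l$. Let $\Theta$ consist of the models

$$H_u(x)=J\sum_{l\in I}u_lx^{c_l},\qquad u_l=b_l\ \text{ for } l\in I_+,\qquad u_l\in[-1,1]\ \text{ for } l\in I_-.$$

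Use the dataset $\{\mathbf 1,-\mathbf 1\}$. Since $H_u$ is odd, $f=A$ on $\Theta$.

**The competitor.** Let $u_l^0=\sigma_lb_l$. This is a point of $\Theta$, and its coordinates are independent uniform signs given the triples and labels. By Hoeffding's inequality and a union bound, $\max_x|H_{u^0}(x)|\le2J\sqrt\kappa N$ with probability $1-o(1)$. Then

$$A(u^0)\le N\big(\log2+200/\sqrt\kappa\big)\le N.$$

We claim that $u^0\in\mathcal G$ with probability $1-o(1)$. Put $\mathbf H(x)=J^{-1}\nabla^2H_{u^0}(x)$, whose rows have $\ell_1$-norm at most $12\kappa$. Two events each have probability $1-o(1)$.

The first is that $|\mathbf 1_U^\top\mathbf H(x)\mathbf 1_W|\le4\sqrt\kappa N$ for all $x$ and all disjoint $U,W$. Each such quantity is a sum of at most $m$ independent signs with weights at most 2 in absolute value. The bound fails with probability at most $2e^{-2N}$, and there are at most $6^N$ choices.

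The second is that every set $Y$ of size $n\le\varepsilon^4N/81$ contains two or more vertices of at most $\varepsilon^2\kappa n$ triples. A given triple has this property with probability at most $3(n/N)^2$. If $\varepsilon^2\kappa\ge4$, a given $Y$ therefore fails with probability at most

$$\Big(\frac{9n}{\varepsilon^2N}\Big)^{\varepsilon^2\kappa n}\le(n/N)^{2n}.$$

The union bound is $\sum_n(en/N)^n=o(1)$.

Now take disjoint $U,W$ with $|U|\le|W|$, and put $n=|U\cup W|$. We show that

$$|\mathbf 1_U^\top\mathbf H(x)\mathbf 1_W|\le12\varepsilon\kappa\sqrt{|U||W|}.$$

If $|U|\le\varepsilon^2|W|$, this follows from the row bound. Otherwise $\sqrt{|U||W|}\ge\varepsilon n/2$. If $n\le\varepsilon^4N/81$, the second event bounds the left side by $2\varepsilon^2\kappa n$, which suffices. For larger $n$, the first event suffices once $\kappa$ is large.

The discrepancy bound gives $\|\nabla^2H_{u^0}(x)\|_2=O(\varepsilon\log(1/\varepsilon))$, which is at most $a_0$ by the choice of $\varepsilon$. Conditioning passes to a principal submatrix of the Hessian, so the Hessian criterion proves the claim.

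**The test.** Run the supposed algorithm to obtain $\hat u$. Declare the instance planted if $\hat u\in\Theta$ and

$$T=-\sum_{l\in I_-}\hat u_lb_l\ \ge\ m/10.$$

In the null case, the withheld labels are independent of $\hat u$, so this has probability $o(1)$.

In the planted case, with probability at least $0.74-o(1)$, we have $|I|\ge m/2$ and $H_{\hat u}(y)\le A(\hat u)\le2N$. Dividing by $J$,

$$\sum_{l\in I_+}e_l+\sum_{l\in I_-}\hat u_ly^{c_l}\le m/50.$$

By concentration, the first sum is at least $0.2m-o(m)$. So the second is at most $-0.18m+o(m)$. The signs $e_l$ for $l\in I_-$ have mean $0.8$ and are independent of $(\hat u,y)$. Hence $T\ge0.144m-o(m)$ outside a further event of probability $o(1)$.

The test has advantage at least $0.74-o(1)$, which contradicts the hypothesis. ∎
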